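# The Memory Cost of Value-Agnostic Monitoring in POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Value-directed approximation tailors the monitor of a partially observable Markov decision process (POMDP) to one reward function. We ask how much memory this can save. Fix a POMDP with $2^n$ states and horizon $H$, and a known family of $2^\ell$ reward functions. We construct a single monitor, not told which reward is in force, that comes within $\varepsilon$ in average reward of the best $s$-bit value-directed controller for every member of the family. It uses $\sqrt H$ bits, times a polynomial in $n$, $s$, $\ell$, $1/\varepsilon$, $\log H$ and the bit length of an action–observation pair. No mixing or observability is assumed. The exponent $1/2$ is optimal: in a simple stopping problem each reward needs $O(\log H)$ bits, while a common monitor needs $\Omega(\sqrt H\log H)$. The dependence on $H$ disappears if actions affect neither states nor observations, and becomes linear if the family is unrestricted. All bounds count online memory only; clocks and precomputed tables are free.

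## 1 Introduction

An agent that cannot maintain an exact belief state must decide what to discard. Boyen and Koller [1] make this choice without reference to rewards. Poupart and Boutilier [13] argue that the value function should make it, and give an example in which the projection preferred by the usual distances leads to a worse decision.

That example compares particular criteria. It leaves open whether some better reward-independent monitor could match value-directed ones. Such a monitor could be built once and reused across tasks. If none exists, value-directed design has an advantage that no new distance measure can remove.

We determine how this advantage grows with the horizon. When states, actions, observations, controllers and rewards all have descriptions of length $\mathrm{polylog}(H)$, the worst-case memory of a reward-independent monitor at small constant accuracy is $\sqrt H$, up to polylogarithmic factors. Knowing the reward can therefore save an exponential amount of memory. Even so, a reward-independent monitor needs only about the square root of the space occupied by the history.

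Earlier bounds address different questions. Those of [11, 13, 17] bound the loss of a given approximation. Kutay et al. [9] study the memory needed for one reward. Nixon [12] merges histories that bounded controllers cannot distinguish. Sharan et al. [14] show that short windows suffice, on average, to predict an uncontrolled hidden Markov model.

The closest techniques come from cryptography. Dziembowski and Maurer [4] show that a short summary of a public string can make two small-memory parties nearly independent. Dodis, Quach and Wichs [3] prove related lower bounds for protocols with many rounds. Summarizing once per round and adding the errors takes memory quadratic in the number of rounds, which here would give $H^{2/3}$. Our main technical result achieves near-independence with memory almost linear in the number of rounds, even when each round is itself a long interaction.

## 2 POMDPs and Monitoring

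### 2.1 Monitors and Controllers

We consider finite POMDPs with a known initial distribution, known transition and observation functions, at most $2^n$ states, and at most $2^c$ action–observation pairs ($n,c\ge1$). At step $t=1,\dots,H$ the agent chooses $a_t$, the state moves from $x_{t-1}$ to $x_t$, and $z_t$ is observed. A reward function $R$ takes values in $[0,1]$, and the value of a policy is
$$\frac1H\sum_{t=1}^H E\,R(x_{t-1},a_t).$$

A *$d$-bit monitor* has memory $q_t\in\{0,1\}^d$, a possibly random initial value $q_0$, and updates $q_t=f_t(q_{t-1},a_t,z_t)$. A *decision rule* chooses $a_t=\pi_t(q_{t-1})$ and has no memory of its own. A monitor together with a rule is a *controller*. Let $v_s(R)$ be the best value of an $s$-bit controller designed for $R$. Random choices do not raise this value, since the best coin sequence can be built into the tables.

This benchmark covers every value-directed scheme whose stored data fit in $s$ bits. If the value function has at most $2^s$ $\alpha$-vectors per stage, then $v_s(R)$ is the unrestricted optimum, because the controller can store the index of its current conditional plan [15].

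### 2.2 Value-Agnostic Monitoring

A monitor is *$(s,\varepsilon)$-universal* for a family $\mathcal R$ if, for each $R\in\mathcal R$, some decision rule reading it has value at least $v_s(R)-\varepsilon$. The monitor may depend on the dynamics and on $\mathcal R$. Only the rule depends on $R$.

**Theorem 1.** *Let $|\mathcal R|\le2^\ell$, $H\ge2$, $0<\varepsilon\le1/2$ and $w=n+s+\ell$. There is an $(s,\varepsilon)$-universal monitor for $\mathcal R$ with*
$$O\!\left(c+\varepsilon^{-1}\sqrt{cH}\;w^3\log^{9/2}(H/\varepsilon)\right)\ \text{bits.}$$

**Theorem 2.** *For every integer $K\ge10^4$ there is a two-action POMDP with $H=100K(2K+1)$ and $n,c=O(\log K)$, and a family of $K$ rewards, each the indicator of one state, with the following properties. Every reward has $v_s(R)\ge0.95$ for some $s=O(\log K)$. For every monitor with at most $K\log_2K/2000$ bits, there is a reward under which every decision rule has value below $0.1$.*

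Sections 3 and 4 prove Theorem 1, and Section 5 proves Theorem 2. Entropy $\mathsf H$ and mutual information $I$ are measured in nats.

## 3 Error Bounds for Repeated Projection

Given the whole history, a controller's memory is independent of the hidden state. We want a short record that nearly preserves this independence. The controller's memory can then be redrawn from the record.

### 3.1 The Projected Process

Consider two parties, the *agent* and the *environment*. They start from independent states $U_0,X_0$ and exchange symbols for $B$ blocks, in a fixed speaking order. Each symbol is a function of the speaker's state at the start of the block, the speaker's fresh private coins for the block, and the earlier symbols of the block. At the end of block $j$ they compute new states $U_j,X_j$ from the same data. Each state takes at most $2^w$ values. Blocks may be arbitrarily long.

The likelihood of a transcript factors between the parties, which gives the following standard property.

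**(P)** If the parties' private variables are independent given a public variable at the start of a block, they remain independent given, in addition, any prefix of the block. A symbol spoken by one party does not change the conditional law of the other party's earlier states.

A *record* $m_j$ is a function of $h_j=(m_{j-1},\text{transcript of block }j)$, with $h_0$ and $m_0$ constant. Let $P_j$ be the true law after block $j$.

We also define a *projected process*. Put $Q_0^-=Q_0=P_0$. Let $Q_j^-$ be the law obtained by running block $j$ from $Q_{j-1}$. Let $Q_j$ give $(U_0,\dots,U_j,m_j)$ and $(X_0,\dots,X_j,m_j)$ the same laws as $Q_j^-$ does, but make the two state sequences independent given $m_j$. This is a projection in the sense of [1], with the two parties as clusters. We write $Q(g)$ for the expectation of $g$ under $Q$.

**Theorem 3.** *For $0<\varepsilon\le1/2$ there are records of $O(B\varepsilon^{-2}w^6\log^9(2B/\varepsilon))$ bits such that, for every $j\le B$, the laws of $(U_j,X_j,m_j)$ under $P_j$ and $Q_j$ are within $\varepsilon$ in total variation.*

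We use the parameters
$$D=\lfloor\log_2B\rfloor+2,\qquad N=2^{wD},\qquad \kappa=C_0w\ln(2B/\varepsilon),\qquad \zeta=e^{-\kappa},$$
$$\lambda=\frac{\varepsilon^2}{C_1D^2\kappa^4(B+1)},\qquad \delta=3\lambda\kappa .$$
The absolute constant $C_1$ is fixed in Lemma 8. Then $C_0$ is taken large enough that $\kappa\ge10$, $\delta\le1$ and $\zeta\le(\lambda/N)^{10}$. The constants in the proofs of Lemmas 4, 5 and 7 depend on neither $C_0$ nor $C_1$.

### 3.2 Two Martingale Estimates

These are variants of classical inequalities [2, 6].

**Lemma 4.** *Let $\xi_1,\xi_2,\dots$ be a finite adapted sequence in $[0,a]$ with $E[\sum_{i>r}\xi_i\mid\mathcal F_r]\le a$ for all $r\ge0$. Then $\Pr(\sum_i\xi_i>6at)\le e^{-t}$ for all $t\ge2$.*

*Proof.* When the partial sum first exceeds $3aq$, it is at most $3aq+a$. The remainder exceeds $2a$ with conditional probability at most $1/2$. By induction, $\Pr(\sum_i\xi_i>3aq)\le2^{-q}$ for integers $q\ge0$. Take $q=\lfloor2t\rfloor$. ∎

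**Lemma 5.** *Let $(r_i)_{i=0}^L$ be a martingale and $(y_i)_{i=0}^L$ a supermartingale with $|r_i|\le y_i$. Let $A$ be a fixed set of steps at which $y_i=y_{i-1}$, and put*
$$V=\sum_{i\in A}\Big((\Delta r_i)^2+E[(\Delta r_i)^2\mid\mathcal F_{i-1}]\Big),\qquad \Delta r_i=r_i-r_{i-1}.$$
*Then $\Pr(V>48t\gamma^2,\ \max_iy_i\le\gamma)\le e^{-t}$ for all $\gamma>0$ and $t\ge2$.*

*Proof.* Let $\tau$ be the first time at which $y_i>\gamma$, or $L$ if there is none. Let $\psi(r)=r^2$ for $|r|\le\gamma$, and $\psi(r)=2\gamma|r|-\gamma^2$ otherwise. Then $\psi$ is convex and $0\le\psi(r)\le2\gamma|r|$.

For $i\in A$ with $i\le\tau$, both $r_{i-1}$ and $r_i$ lie in $[-\gamma,\gamma]$. The corresponding term of $V$ is thus at most $8\gamma^2$, and its conditional mean is twice the conditional mean increase of $\psi(r_i)$. At all other steps that mean increase is nonnegative. Hence, on $\{k<\tau\}$, the terms with $k<i\le\tau$ have conditional expected sum at most
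$$2E[\psi(r_\tau)\mid\mathcal F_k]\le4\gamma y_k\le4\gamma^2 .$$
Apply Lemma 4 to the stopped sum with $a=8\gamma^2$. ∎

### 3.3 Constructing the Record

We arrange the block indices as in a binary indexed tree [5]. For $1\le k\le B$, let $t_k$ be the largest power of two dividing $k$, and let $k^-=k-t_k$. Put $t_0=B+1$ and $\mathrm{An}(j)=\{j,j^-,j^{--},\dots,0\}$. This set has at most $D$ elements. We have $k\in\mathrm{An}(j)$ exactly when $k\le j<k+t_k$, and we then call $k$ *live* at $j$.

Node $k$ is responsible for the variables
$$\mathbf U_k=(U_i)_{i\in\mathrm{An}(k)},\qquad \mathbf X_k=(X_i)_{i\in\mathrm{An}(k)},$$
each of which takes at most $N$ values. It writes one *entry* $\chi_{k,j}$ at each time $j$ at which it is live. Define
$$G_{k,j}=\big(\chi_{k',i}:k'\in\mathrm{An}(k),\ k'\le i\le j\big),\qquad m_j=G_{j,j}.$$
Thus a node's entries are erased when it ceases to be live. While $k$ is live, $G_{k,j}$ grows with $j$, contains $m_k$, and is contained in $m_j$. The definition of $Q_j$ therefore gives a consistency property.

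**(C)** If $k\le i\le j$ and $k$ is live at $j$, each of $(\mathbf U_k,G_{k,i})$ and $(\mathbf X_k,G_{k,i})$ has the same law under $Q_i^-$, $Q_j^-$ and $Q_j$.

At time $j$ the live nodes write in increasing order. The *context* of $\chi_{k,j}$ is the rest of $G_{k,j}$, which is by then a known function of $h_j$. For each value of the context, condition $Q_j^-$ on that value and choose a function $\chi^*$ of $h_j$ maximizing
$$I(\chi^*;\mathbf U_k)+I(\chi^*;\mathbf X_k)-\lambda\,\mathsf H(\chi^*).\tag{1}$$
This is a deterministic information bottleneck [16].

The *length* of a value $v$ is $\ln(1/\Pr(\chi^*=v))$, computed in its context. Let $\Lambda=2\ln N/\lambda+\kappa$. The entry is $\chi^*(h_j)$, except that it is a failure symbol $\bot$, of length zero, in three cases:

- the length of $\chi^*(h_j)$ exceeds $\Lambda$;
- the node's earlier entries have total length above $6\Lambda\kappa$;
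- $h_j$ has probability zero under $Q_j^-$.

Encode each entry by a flag bit and a Shannon code for its context. The record can then be decoded node by node, starting at node $0$. On every history its size is
$$O(D(\Lambda\kappa+B))=O(D\kappa^2/\lambda),$$
as required in Theorem 3.

A *test for node $k$* is a function $g(\mathbf U_k,\mathbf X_k,m_k)$ with values in $[-1,1]$. We view it as a matrix determined by $m_k$, with rows $g_u$ and columns $g^x$. Squares of vectors and matrices are taken entrywise.

**Lemma 6.** *Let $k$ be live at $j$, and let $g$ be a test for $k$. Under $Q_j^-$, let $p,b$ be the laws of $\mathbf U_k,\mathbf X_k$ given $h_j$, and let $\hat p,\hat b$ be their laws given $G_{k,j}$. With probability at least $1-3\zeta$, every row satisfies*
$$|g_u\cdot(b-\hat b)|\le4\sqrt{\delta\,(g_u^2\cdot b+\delta)},\qquad g_u^2\cdot\hat b\le2\,g_u^2\cdot b+2\delta,\tag{2}$$
*and every column satisfies the same inequalities with $p,\hat p$ in place of $b,\hat b$.*

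*Proof.* We first show that $\Pr(\chi_{k,j}=\bot)\le2\zeta$. Fix a context, and let $\pi$ be the probability of the values longer than $\Lambda$. Merging these values saves entropy at least $\pi(\Lambda-\ln(1/\pi))$ and loses information at most $2\pi\ln N$. Optimality in (1) forces $\pi\le\zeta$.

Comparison with a constant function gives $\lambda\mathsf H(\chi^*)\le I(\chi^*;\mathbf U_k)+I(\chi^*;\mathbf X_k)$. Replacing the long values by $\bot$ lowers the expected length by at least $\pi\Lambda$, and the information by at most $\lambda\pi\Lambda$. So in every context
$$\lambda\,E[\text{length of }\chi_{k,j}]\le I(\chi_{k,j};\mathbf U_k)+I(\chi_{k,j};\mathbf X_k).$$
By (C) and the chain rule, the expected total length of the node's entries is at most $2\ln N/\lambda\le\Lambda$. The same bound holds for its remaining entries given any $G_{k,i}$. By Lemma 4, the total exceeds $6\Lambda\kappa$ with probability at most $\zeta$.

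Now condition on a value of $G_{k,j}$ with $\chi_{k,j}\ne\bot$. This fixes $g$ and $\hat b$. We use Marton's conditioning argument [10]. Let $F$ be an event determined by $h_j$, of conditional probability $\pi>0$, and let $b_F$ be the mean of $b$ on $F$. Splitting the current value of $\chi^*$ along $F$ cannot improve (1). Hence $\pi\,\mathrm{KL}(b_F\|\hat b)\le\lambda\pi\ln(e/\pi)$, and
$$\eta^2:=\big\|\sqrt{b_F}-\sqrt{\hat b}\big\|_2^2\le \mathrm{KL}(b_F\|\hat b)\le\lambda\ln(e/\pi).$$
Write $\|g_u\|_b=(g_u^2\cdot b)^{1/2}$. The triangle and Cauchy–Schwarz inequalities give
$$\big|\|g_u\|_{b_F}-\|g_u\|_{\hat b}\big|\le\eta,\qquad |g_u\cdot(b_F-\hat b)|\le\eta\,(2\|g_u\|_{\hat b}+\eta).$$
Take for $F$ any of the four events
$$\pm(\|g_u\|_b-\|g_u\|_{\hat b})>\sqrt\delta,\qquad \pm g_u\cdot(b-\hat b)>\sqrt\delta\,(2\|g_u\|_{\hat b}+\sqrt\delta).$$
Each is a convex condition on $b$, so $b_F$ also satisfies it. Thus $\eta^2>\delta$ and $\pi\le e^{1-3\kappa}$. Outside these four events, (2) holds. Columns are symmetric, and a union bound adds $8Ne^{1-3\kappa}\le\zeta$. ∎

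### 3.4 The Error on a Fixed Test

The next lemma is the central estimate. Over $t_k$ projections, the expectation of a fixed test moves by an amount proportional to $\sqrt{t_k}$.

**Lemma 7.** *There is an absolute constant $C_2\ge1$ such that, with $\rho_k=C_2\kappa^2\sqrt{\lambda t_k}$, the following holds. If $g$ is a test for $k$, $\sigma^2=Q_k^-(g^2)$, and $k$ is live at $j$, then*
$$|Q_j(g)-Q_k^-(g)|\le\rho_k(\sigma+3\rho_k).$$

*Proof.* In the notation of Lemma 6, define $\hat Q_j(g)=E[\hat p^{\top}g\hat b]$. Let $\bar\sigma^2$ be the largest of $Q_j^-(g^2)$, $Q_j(g^2)$ and $\hat Q_j(g^2)$ over all times at which $k$ is live.

*Step 1: the three laws at one time.* By (P), $Q_j^-(g)=E[p^\top gb]$. Also $\hat Q_j(g)=E[p^\top g\hat b]$. So (2) and Jensen's inequality give
$$|Q_j^-(g)-\hat Q_j(g)|\le4\sqrt{\delta(\bar\sigma^2+\delta)}+6\zeta.\tag{3}$$
Replacing $p$ by the law of $\mathbf U_k$ given $m_j$ proves the same bound for $Q_j(g)-\hat Q_j(g)$.

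*Step 2: the change over one block.* Fix a live time $j>k$, and put
$$\iota_j=I(\mathbf U_k;G_{k,j}\mid G_{k,j-1})+I(\mathbf X_k;G_{k,j}\mid G_{k,j-1}).$$
We will prove
$$|\hat Q_j(g)-\hat Q_{j-1}(g)|=O\Big(\kappa\sqrt{\iota_j\,\delta(\bar\sigma^2+\delta)}+\lambda\Big).\tag{4}$$

Work under $Q_j^-$, and let the block have $L$ symbols. Let $\mathcal F_{-1}$ be generated by $G_{k,j-1}$. For $0\le i\le L$, let $\mathcal F_i$ be generated by $m_{j-1}$ and the first $i$ symbols. Denote the conditional expectations of $p,b,\hat p,\hat b$ given $\mathcal F_i$ by $p_i,b_i,\bar p_i,\bar b_i$.

The matrix $g$ is $\mathcal F_{-1}$-measurable, $\bar p_{-1}=p_{-1}$, and $\bar b_{-1}=b_{-1}$. By (C) and the orthogonality of martingale increments,
$$\hat Q_j(g)-\hat Q_{j-1}(g)=\sum_{i=0}^LE[\Delta\bar p_i^{\top}g\,\Delta\bar b_i].\tag{5}$$
For distributions, $\sum(\mu-\nu)^2/(\mu+\nu)\le2\,\mathrm{KL}(\mu\|\nu)$, with $0/0=0$. Expected KL increments along a martingale telescope, so
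$$\sum_{i=0}^LE\sum_u\frac{\Delta\bar p_i(u)^2}{\bar p_i(u)+\bar p_{i-1}(u)}\le2\iota_j.\tag{6}$$

*Step 3: a maximal estimate.* Let $W_i(u)=g_u^2\cdot b_i$ and $W^*(u)=\max_{0\le i\le L}W_i(u)$. We claim that
$$E\sum_u\hat p(u)W^*(u)=O(\kappa(\bar\sigma^2+\delta)).\tag{7}$$
Put $b^*(x)=\max_{0\le i\le L}b_i(x)$. By (P), $p_i(u)b_i(x)$ is a martingale for $i\ge0$. Stopping when $b_i(x)$ first reaches a level $y$ gives
$$E[p(u)\mathbf 1\{b^*(x)\ge y\}\mid\mathcal F_0]\le p_0(u)b_0(x)/y .$$
Integrate over $y\in[\zeta,1]$, and use the trivial bound $p_0(u)$ for $y<\zeta$. This gives
$$E[p(u)b^*(x)\mid\mathcal F_0]\le\zeta p_0(u)+\kappa\,p_0(u)b_0(x).$$
Consequently $E[p^\top g^2b^*]\le N\zeta+\kappa\bar\sigma^2$ and $E\|b^*\|_1\le N\zeta+\kappa$.

The left side of (7) is at most $E[\hat p^\top g^2b^*]$. By the column form of (2), this is at most
$$2E[p^\top g^2b^*]+2\delta E\|b^*\|_1+3N\zeta,$$
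which proves (7).

*Step 4: the spoken symbols.* Let $A$ be the set of steps at which the agent speaks. For $i\in A$, property (P) gives $b_i=b_{i-1}$. Hence $g_u\cdot\Delta\bar b_i$ is minus the increment of the martingale $E[g_u\cdot(b-\hat b)\mid\mathcal F_i]$.

Let $\Gamma$ be the event of Lemma 6, and define
$$r_i(u)=E[\mathbf 1_\Gamma\,g_u\cdot(b-\hat b)\mid\mathcal F_i],\qquad y_i(u)=4\sqrt{\delta(W_i(u)+\delta)} .$$
By orthogonality and Cauchy–Schwarz, inserting $\mathbf 1_\Gamma$ changes the part of (5) indexed by $A$ by at most $2N\sqrt{3\zeta}=O(\lambda)$.

By concavity, $y_i(u)$ is a supermartingale. It dominates $|r_i(u)|$ by (2), and it does not move at steps in $A$. Let $V(u)$ be the corresponding sum in Lemma 5.

The values $y_i(u)$ lie in $[4\delta,6]$, a range covering $O(\kappa)$ dyadic scales. Applying Lemma 5 at each scale with $t=\kappa$ gives
$$V(u)=O(\kappa\delta(W^*(u)+\delta))$$
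outside an event of probability $O(\kappa\zeta)$. Applying it with $\gamma=6$ gives $EV(u)^2=O(1)$. The exceptional events therefore contribute $O(N\sqrt{\kappa\zeta})=O(\delta^2)$ to $E\sum_u\hat p(u)V(u)$. Using (7),
$$\sum_{i\in A}E\sum_u(\bar p_i(u)+\bar p_{i-1}(u))\,\Delta r_i(u)^2=E\sum_u\hat p(u)V(u)=O(\kappa^2\delta(\bar\sigma^2+\delta)).$$
Cauchy–Schwarz with (6) now bounds the part of (5) indexed by $A$ as in (4). The environment's steps are handled by exchanging the two parties.

*Step 5: the term $i=0$.* We have
$$g_u\cdot\Delta\bar b_0=g_u\cdot(b_0-b_{-1})-E[g_u\cdot(b-\hat b)\mid\mathcal F_0].$$
Both terms are conditional expectations, given $m_{j-1}$, of a difference controlled by (2). The first comes from time $j-1$ and the second from time $j$. Jensen's inequality gives $|g_u\cdot\Delta\bar b_0|\le2y_0(u)+\xi$, where $\xi\ge0$ does not depend on $u$ and $E\xi\le12\zeta$.

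Moreover, $E\sum_u\bar p_0(u)W_0(u)$ is bounded by (7), and
$$E\sum_u\bar p_{-1}(u)W_0(u)=\hat Q_{j-1}(g^2)\le\bar\sigma^2.$$
Cauchy–Schwarz with (6) completes the proof of (4).

*Step 6: summation.* By (C) and the chain rule, $\sum_j\iota_j\le2\ln N\le\kappa$. So $\sum_j\sqrt{\iota_j}\le\sqrt{\kappa t_k}$. Combine this with (3) and (4). For a large absolute $C_2$, any two of the numbers $Q_j^-(g)$, $Q_j(g)$, $\hat Q_j(g)$, taken at any live times, differ by at most $\rho_k(\bar\sigma+\rho_k)$.

This conclusion also applies to the test $g^2$, whose second moments are no larger than those of $g$. Thus $\bar\sigma^2\le\sigma^2+\rho_k(\bar\sigma+\rho_k)$, which gives $\bar\sigma\le\sigma+2\rho_k$. ∎

### 3.5 The Cumulative Error

A value function changes from block to block, so it is not a fixed test. Its increments, however, have bounded total variance, and each dyadic increment is a fixed test for one node.

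**Lemma 8.** *Let $j_1\le B$. For $0\le j\le j_1$, let $g_j\in[0,1]$ be a function of $(U_j,X_j,m_j)$. Suppose that*
$$E_{Q_j^-}\big[g_j\mid (g_a)_{a\in\mathrm{An}(j-1)}\big]=g_{j-1}\qquad(1\le j\le j_1).\tag{8}$$
*Then $|Q_{j_1}(g_{j_1})-Q_0(g_0)|\le\varepsilon$.*

*Proof.* Put $d_0=g_0$ and $d_k=g_k-g_{k^-}$ for $k\ge1$. Then $d_k$ is a test for node $k$. Define
$$\sigma_k^2=Q_k^-(d_k^2),\qquad \eta_k=\rho_k(2\sigma_k+3\rho_k),\qquad \mathcal E=\sum_{k=0}^{j_1}\eta_k,$$
and write $\partial_j=Q_j-Q_j^-$.

Let $f$ be a test for $k$ with $|f|\le2|d_k|$, and let $k$ be live at $j$. Since $Q_i^-(f)=Q_{i-1}(f)$ for $k<i\le j$, Lemma 7 gives
$$\Big|\sum_{i=k}^j\partial_i(f)\Big|=|Q_j(f)-Q_k^-(f)|\le\eta_k.\tag{9}$$
For $f_j=g_j$, or for $f_j=g_j^2$, expand
$$f_j=f_0+\sum_{k\in\mathrm{An}(j),\,k>0}(f_k-f_{k^-}).$$
Grouping the terms by $k$ and using (9) gives $|\sum_j\partial_j(f_j)|\le\mathcal E$.

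With $f_j=g_j$, condition (8) shows that the error to be bounded is at most $\mathcal E$. With $f_j=g_j^2$, it shows that
$$\sum_jv_j\le1+\mathcal E,\qquad\text{where } v_j=Q_j^-\big((g_j-g_{j-1})^2\big).$$

Next fix $i\ge1$, let $a=i^-$, and take $f_j=(g_j-g_a)^2$ for $a\le j\le i$. By (8), $Q_j^-(f_j)=Q_{j-1}(f_{j-1})+v_j$ for $a<j\le i$. Expand $f_j$ along $\mathrm{An}(j)$ down to $f_a=0$, and apply (9) again. This yields
$$\sigma_i^2\le\sum_{a<j\le i}v_j+\sum_{a<k<i}\eta_k .$$

Group the nodes $i\ge1$ by the value of $t_i$, and put node $0$ in a group of its own. There are at most $D$ groups. Within a group the intervals $(i^-,i]$ are disjoint, so
$$\sum_i\sigma_i^2\le1+2\mathcal E,\qquad \sum_i\rho_i^2\le\theta^2:=C_2^2\kappa^4\lambda(B+1).$$
Both bounds also hold for the group $\{0\}$. Choose $C_1=36C_2^2$, so that $D\theta=\varepsilon/6$. By Cauchy–Schwarz,
$$\mathcal E\le D\big(2\theta\sqrt{1+2\mathcal E}+3\theta^2\big)\le\tfrac\varepsilon3(1+\mathcal E)+\tfrac{\varepsilon^2}{12}.$$
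Hence $\mathcal E\le\varepsilon$. ∎

*Proof of Theorem 3.* Fix an event on $(U_{j_1},X_{j_1},m_{j_1})$. Let $g_j$ be its probability when the true process is continued from $(U_j,X_j,m_j)$. Condition (8) holds because $Q_j^-$ uses the true dynamics in block $j$. Apply Lemma 8. ∎

## 4 Value-Agnostic Approximations

We now prove Theorem 1.

### 4.1 A Random Reward

Fix a distribution $\nu$ on $\mathcal R$. For each $R$, fix a deterministic controller attaining $v_s(R)$. Cut the horizon into $B=\lceil H/L\rceil$ blocks of at most $L$ steps.

Let the agent draw a reward function $J\sim\nu$ and run its controller. Its state is $U_j=(J,q)$, where $q$ is the controller's memory after block $j$. The environment's state $X_j$ is the POMDP state. The agent speaks actions and the environment speaks observations. Construct the records of Section 3 with accuracy $\varepsilon/2$.

The monitor stores the latest record $m_j$ and the transcript of the current block. It never sees $J$ or $q$.

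For reward $R$, define a *restarting policy*. After block $j$, it draws a fresh controller memory $q$ from $Q_j(q\mid J=R,m_j)$, defined arbitrarily on null events. It then runs the controller for $R$ from $q$ during block $j+1$.

Fix a step $t$ in block $j+1$. Let $\phi(J,q,x)$ be the expected reward at step $t$ when the block starts from $(J,q,x)$, and put
$$\phi'(J,x,m)=\sum_qQ_j(q\mid J,m)\,\phi(J,q,x).$$
The original controllers earn $P_j(\phi)$ at step $t$. By Theorem 3, this is within $\varepsilon/2$ of $Q_j(\phi)$. Under $Q_j$, the memory $q$ is independent of $X_j$ given $(J,m_j)$, so $Q_j(\phi)=Q_j(\phi')$.

Under the restarting policies, $(J,X_i,m_i)$ is a Markov chain. Let $g_i(J,X_i,m_i)$ be the expectation of $\phi'(J,X_j,m_j)$ when this chain is continued from time $i$. Under $Q_{i-1}$, the law of $q$ given $(J,X_0,\dots,X_{i-1},m_{i-1})$ is exactly the law used for restarting. So these $g_i$ satisfy (8). By Lemma 8, the reward $Q_0(g_0)$ of the restarting policies at step $t$ is within $\varepsilon/2$ of $Q_j(\phi')$.

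Averaging over $t$, the restarting policies lose at most $\varepsilon$ on average over $R\sim\nu$.

It remains to remove their private memory $q$, which we do by Kuhn's argument [8]. Given $m_j$ and the block transcript so far, the conditional law of the drawn $q$ is its initial law restricted to the values consistent with the actions played. It does not depend on the hidden states or on the earlier history. The rule can therefore redraw $q$ from this conditional law at every step without changing the law of states and actions. Fixing its best coin sequence gives a decision rule as defined in Section 2.

### 4.2 Every Reward

Let $\Phi=\varepsilon^{-2}w^6\log_2^9(H/\varepsilon)$ and $L=\lceil\sqrt{H\Phi/c}\,\rceil$. If $L\ge H$, store the whole history in $cH\le cL$ bits. Otherwise $B\le2H/L$, and the monitor above uses $O(cL+B\Phi)$ bits. In both cases the size is $d=O(c+\sqrt{cH\Phi})$.

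Consider the finite zero-sum game in which one player chooses a deterministic $d$-bit monitor and the other chooses $R\in\mathcal R$. The loss is $v_s(R)$ minus the value of the best decision rule. We have shown that every mixed choice $\nu$ has a response with loss at most $\varepsilon$.

By the minimax theorem, some mixture of monitors has loss at most $\varepsilon$ for every $R$. A basic optimal solution uses at most $|\mathcal R|$ monitors. Draw one of them initially, independently of $R$, and keep its index in $\ell$ further bits. This proves Theorem 1. ∎

## 5 An Example Attaining the Exponent

We now prove Theorem 2. The process runs for $T=100K$ phases of $2K+1$ steps, with actions *wait* and *stop*.

At the start of each phase a hidden index $Y$ is drawn. It is $0$ with probability $1/2$, and otherwise uniform on $\{1,\dots,K\}$. The agent sees independent uniform symbols $\xi_1,\dots,\xi_K$ from an alphabet of size $100K$. It then sees $\xi_1',\dots,\xi_K'$, which are fresh uniform symbols except that $\xi'_Y=\xi_Y$ when $Y\ne0$.

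At the last step of the phase, *stop* leads to the absorbing state $\mathrm{done}_Y$ and *wait* starts a new phase. Stopping at any other step leads to $\mathrm{done}_0$. Reward $R_j$, for $1\le j\le K$, is the indicator of $\mathrm{done}_j$.

The state need only hold the position within the phase, $Y$, the symbol $\xi_Y$ and the symbol on display. So $n,c=O(\log K)$.

**Value-directed monitoring.** For $R_j$, remember $\xi_j$ and stop at the end of the phase if $\xi_j'=\xi_j$. In each phase a correct match has probability $1/(2K)$, and a false match has probability at most $1/(100K)$. The first match is thus correct with probability at least $50/51$, and it takes at most $2K$ phases in expectation. The value is at least $50/51-2K/T>0.95$.

**Value-agnostic monitoring.** Consider a $d$-bit monitor and one rule for each reward. We bound the value averaged over the $K$ rewards, so we may fix the initial memory. We may also assume that the rules stop only at the ends of phases, since other stops earn nothing.

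Until it stops, every rule produces the same run, namely the one in which the agent always waits. On that run, let $\tau_j$ be the phase in which rule $j$ first stops, and let $Y_r$ be the hidden index in phase $r$. The value of rule $j$ is at most $\sum_r\Pr(\tau_j=r,\,Y_r=j)$.

Fix $r$. Let $\mathcal P$ be the history before phase $r$, and let $\mu$ be the memory after $\xi_K$. Put
$$\omega_j(v)=100K\cdot\Pr(\xi_j=v\mid\mathcal P,\mu).$$
The event $\{\tau_j=r\}$ is determined by $(\mathcal P,\mu,\xi')$. The law of this triple given $Y_r=j$ has density $\omega_j(\xi_j')$ relative to its law given $Y_r=0$. Split according to whether this density exceeds $e\sqrt K$, and use $\Pr(Y_r=0)=1/2$. This gives
$$\Pr(\tau_j=r,\,Y_r=j)\le\frac e{\sqrt K}\Pr(\tau_j=r)+\frac1{2K}\Pr\big(\omega_j(\xi_j)>e\sqrt K\big).$$

The function $\omega\ln\omega-\omega+1$ is nonnegative, and it is at least $\frac12\omega\ln K$ when $\omega>e\sqrt K$. Therefore
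$$I(\xi_j;\mu\mid\mathcal P)\ge\tfrac12\ln K\cdot\Pr\big(\omega_j(\xi_j)>e\sqrt K\big).$$
The symbols are independent, so these informations sum over $j$ to at most $d\ln2$. Summing over $r$ and averaging over $j$, the average value is at most
$$\frac e{\sqrt K}+\frac{100\,d}{K\log_2K}.$$
This is below $0.1$ when $K\ge10^4$ and $d\le K\log_2K/2000$. ∎

## 6 Framework Extensions

Two changes to the setting alter the exponent. The first removes the agent's influence on the process. The proof is the entropy-increment argument familiar from regularity and omniprediction [7, 18].

**Proposition 9.** *If transitions and observations do not depend on actions, some monitor with at most $ns/\varepsilon^2$ bits is $(s,\varepsilon)$-universal for all reward functions.*

*Proof.* The memory of a deterministic controller can be updated from observations alone. Start with an empty monitor $q$. While some observation-driven $s$-bit monitor $q'$ satisfies
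$$\frac1H\sum_{t<H}I(q'_t;x_t\mid q_t)>2\varepsilon^2,$$
append it to $q$. Each addition lowers the average of $\mathsf H(x_t\mid q_t)$ by more than $2\varepsilon^2$, so there are at most $n/\varepsilon^2$ additions.

To imitate a controller, draw its memory $q'_t$ from the conditional law given $q_t$ and play its action. Pinsker's inequality bounds the average loss by $\varepsilon$. Then fix the best coins. ∎

The second change removes the bound on the family of rewards. Storing the whole history then becomes optimal up to a logarithmic factor, so Theorem 1 must depend on $\ell$.

**Proposition 10.** *For every $K\ge2$ there is a POMDP with $H=100K$ and $n,c=O(\log K)$, and a family of $K^K$ rewards, such that each reward has $v_s(R)\ge0.95$ for some $s=O(\log K)$. Every monitor with at most $K/400$ bits has value at most $0.6$ for some reward in the family.*

*Proof.* The agent first plays $a_1,\dots,a_K\in\{1,\dots,K\}$ and observes nothing. The state records $a_Y$ for a hidden uniform index $Y\in\{1,\dots,K\}$. Next $Y$ is displayed, followed by uniform bits $\xi_1,\dots,\xi_K$, and the state records $\xi_{a_Y}$. During these $K+1$ steps, any action other than $1$ leads to an absorbing state without reward. Finally the agent guesses the recorded bit, and the process is absorbed in a state holding $Y$, $a_Y$ and the outcome of the guess.

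For $y\in\{1,\dots,K\}^K$, the reward $R_y$ pays $1$ in those absorbing states where $a_Y=y_Y$ and the guess is correct. A controller that plays $y$ and stores $Y$ and one bit has value at least $1-(2K+2)/H>0.95$.

Now fix a $d$-bit monitor and its initial memory, and draw $y$ uniformly. Let $\mu$ be the memory after $K$ steps. Let $\mu'$ be the memory before the guess when action $1$ is played in between. Given $(\mu,Y)$, the pair $(\xi,\mu')$ is independent of $y$. The value is therefore at most $\frac12+E\beta(y_Y)$, where
$$\beta(v)=E\Big[\big|\Pr(\xi_v=1\mid\mu,Y,\mu')-\tfrac12\big|\ \Big|\ \mu,Y\Big].$$
By the chain rule and Pinsker's inequality, the average of $\beta(v)$ over $v$ is at most $\sqrt{d/K}$. By the same argument, the law of $y_Y$ given $(\mu,Y)$ is within expected total variation $\sqrt{d/K}$ of uniform. The average value is thus at most $\frac12+2\sqrt{d/K}\le0.6$. ∎

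## 7 Concluding Remarks

When $n$, $s$ and $c$ are polylogarithmic in the horizon and the accuracy is a small constant, the worst-case memory of a value-agnostic monitor has three regimes:

| Setting | Memory, up to polylogarithmic factors |
|---|---|
| Actions affect neither states nor observations | $1$ |
| General POMDP, rewards with polylogarithmic descriptions | $\sqrt H$ |
| General POMDP, arbitrary rewards | $H$ |

The lower bounds apply to every reward-independent monitor, whatever criterion is used to design it. They give the value-directed approach of [13] a justification that does not depend on any particular distance between belief states.

Two questions remain. The polynomial factor in Theorem 1 is large, and we do not know its correct order. The construction is also existential, and its update tables may be exponentially large. It would be useful to identify factored models in which the same memory can be achieved with efficient updates.
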